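\documentclass[11pt]{article}
\usepackage[margin=2.6cm]{geometry}
\usepackage{amsmath,amssymb}
\usepackage[authoryear,round]{natbib}

\newtheorem{assumption}{Assumption}
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\newtheorem{proposition}{Proposition}
\newtheorem{remark}{Remark}

\newcommand{\X}{\mathcal{X}}
\newcommand{\U}{\mathcal{U}}
\newcommand{\Z}{\mathcal{Z}}

\title{A Short Convergence Proof for Economic Model Predictive Control
with State-Independent Costs under Strict Dissipativity with
Lower-Bounded Storage}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
This paper gives a short proof of the convergence theorem of Arastou, Wang and
Weyer for economic model predictive control (EMPC). The theorem concerns
continuous, strictly dissipative systems with compact constraints, and states
that the closed loop approaches the set of optimal steady states when this set
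is used as the terminal constraint. We join the steps already applied to the
current prediction and observe that the rotated cost of this one trajectory
never increases. Convergence is then read off from a single inequality, without
a value function. Two conditions that are tacit in the original proof are made
explicit: the storage function is bounded below on the optimal steady states,
and either it or the dissipation margin is continuous. An example shows that
the theorem is false without the first condition. The same argument gives
asymptotic stability for a modified stage cost, provided that the margin is
continuous and the optimal rotated cost is continuous at the equilibrium. A
second example shows that the last condition cannot be dropped.
\end{abstract}

\section{Introduction}\label{sec:intro}

Economic model predictive control (EMPC) selects inputs by repeatedly
minimising an operating cost over a finite horizon. When only the input is
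priced, as with pumping in a water network, many steady states can be equally
cheap, and the natural target is the set of all of them. The main result of
\citet[Theorem~1]{arastou2026} is that, under strict dissipativity, EMPC with
this set as its terminal constraint converges to the set.

This paper proves that result by following one growing trajectory, made of the
past and the current prediction. The contributions are:
\begin{itemize}
\item A short, self-contained proof of the convergence theorem for every
horizon, every feasible initial state and every choice of minimisers. It
requires the storage function to be bounded below on the optimal steady states,
and the storage function or the dissipation margin to be continuous. This is no
more than the original proof uses;
\item A proof, by the same argument, of the stability result for a modified
stage cost \citep[Theorem~2]{arastou2026}, when the margin is continuous and
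the optimal rotated cost is continuous at the equilibrium;
\item Two examples, showing that neither the lower bound on the storage function
nor the continuity at the equilibrium can be omitted.
\end{itemize}

The established method is due to \citet{diehl2011} and \citet{angeli2012}. It
rotates the stage cost by a storage function and takes the optimal rotated cost
as a Lyapunov function. Convergence to sets more general than a point was
obtained by \citet{dong2018} and \citet{martin2019}; see the survey by
\citet{muller2019}. The shortest convergence arguments known to us are that of
\citet{arastou2026} and, in related settings, those of
\citet[Theorem~11]{dong2022} and \citet[Theorem~11]{mair2026}. Each derives a
descent inequality for the value function, bounds that function from below, and
passes to the limit in the inequality. Our proof works with the objective
itself and does not go through these stages.

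The ingredients that we use are classical. Prolonging a prediction by a step at
the terminal equilibrium is the standard feasibility argument of MPC
\citep{mayne2000}. Complete trajectories that consist of the decisions already
taken and a tentative completion, and whose cost cannot increase, come from the
analysis of rollout algorithms \citep{bertsekas1997,bertsekas2020}. That a
trajectory of bounded cost has bounded total dissipation is the usual turnpike
argument \citep{grune2013}, and bounds on the accumulated closed-loop cost of
EMPC with terminal conditions were given by \citet{grune2015}. Our proof
applies the turnpike observation to the rollout trajectory.

Section~\ref{sec:problem} sets out the problem. Section~\ref{sec:analysis}
contains the proofs, Section~\ref{sec:examples} the two examples, and
Section~\ref{sec:conclusion} the conclusion.

\section{Problem Statement}\label{sec:problem}

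This section recalls the setting of \citet{arastou2026}, whose
Assumptions~1--5 keep their numbers here. The system is
\begin{equation}\label{eq:system}
x_{t+1}=f(x_t,u_t),\qquad
x_t\in\X\subseteq\mathbb{R}^n,\quad u_t\in\U\subseteq\mathbb{R}^m,
\end{equation}
and the stage cost is $\ell:\U\to\mathbb{R}$.

\begin{assumption}\label{ass:f}
The map $f:\X\times\U\to\mathbb{R}^n$ is continuous.
\end{assumption}
\begin{assumption}\label{ass:sets}
Both constraint sets are convex and compact.
\end{assumption}
\begin{assumption}\label{ass:cost}
The function $\ell$ is strictly convex and continuous.
\end{assumption}
\begin{assumption}\label{ass:steady}
Among the pairs $(x,u)\in\X\times\U$ with $f(x,u)=x$, the cost $\ell(u)$
attains a minimum $\ell^s$.
\end{assumption}

Convexity is listed only to match the original setting and will not be used.
Define
\begin{align*}
\Z&=\{(x,u)\in\X\times\U \mid f(x,u)\in\X\},\\
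\Z^s&=\{(x,u)\in\Z \mid f(x,u)=x,\ \ell(u)=\ell^s\},
\end{align*}
and let $\X^s$ be the set of states that occur in $\Z^s$. These three sets are
compact. The Euclidean distance from $z$ to a set $\mathcal{A}$ is written
$\|z\|_{\mathcal{A}}$. A function $\rho:[0,\infty)\to[0,\infty)$ is called
positive definite if it vanishes exactly at $0$.

\begin{assumption}[Strict dissipativity]\label{ass:diss}
There are a storage function $\lambda:\X\to\mathbb{R}$ and a positive definite
margin $\rho$ such that, for all $(x,u)\in\Z$,
\begin{equation}\label{eq:diss}
L(x,u):=\ell(u)-\ell^s+\lambda(x)-\lambda(f(x,u))
\ \geq\ \rho\big(\|(x,u)\|_{\Z^s}\big).
\end{equation}
\end{assumption}

A \emph{trajectory} $P$ with $M$ steps consists of pairs $(y_k,v_k)\in\Z$,
$0\leq k<M$, and an end point $y_M$, with $y_{k+1}=f(y_k,v_k)$. Its rotated
cost is
\begin{equation}\label{eq:R}
R(P)=\sum_{k=0}^{M-1}L(y_k,v_k)+\lambda(y_M).
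\end{equation}
Fix a horizon $N\geq1$. A \emph{plan from $x$} is a trajectory with $N$ steps
that starts at $x$ and ends in $\X^s$. At time $t$, the controller solves
\begin{equation}\label{eq:empc}
\min\ \{R(P)\mid P\text{ is a plan from }x_t\}
\end{equation}
and applies the first input $u_t$ of any minimiser. This is problem~(14) of
\citet{arastou2026}, for which their theorem is stated.

The storage terms in \eqref{eq:R} telescope, so that
$R(P)=\lambda(y_0)+\sum_k(\ell(v_k)-\ell^s)$. Thus \eqref{eq:empc} has the same
minimisers as the economic cost $\sum_k\ell(v_k)$, and our results cover both
formulations. The economic cost is continuous and the plans from a given state
form a compact set, so a minimiser exists whenever a plan does.

The original statement does not specify any regularity of $\lambda$ or $\rho$.
We use the following, which holds in particular for every continuous storage
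function.

\begin{assumption}\label{ass:reg}
(i) $\underline{\lambda}:=\inf_{x\in\X^s}\lambda(x)>-\infty$.
(ii) At least one of $\lambda$ and $\rho$ is continuous.
\end{assumption}

\begin{remark}\label{rem:reg}
Both parts are implicit in the original proof. That proof takes the optimal
value $V^0$ of \eqref{eq:empc} to be bounded. Resting at $x\in\X^s$ is a plan
of rotated cost $\lambda(x)$, so $\lambda\geq V^0$ on $\X^s$ and (i) follows.
Without (i) the theorem is false (Proposition~\ref{prop:storage}).

As for (ii), continuity is commonly part of the definition of a positive
definite function. The original proof needs $\rho(d_j)\to0$ to imply
$d_j\to0$, where the $d_j$ lie in $D=\{\|z\|_{\Z^s}\mid z\in\Z\}$. Any margin
with this property can be replaced in \eqref{eq:diss} by
$r\mapsto\inf_{d\in D}(\rho(d)+|r-d|)$, which is continuous, positive definite
and at most $\rho$ on $D$.
\end{remark}

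\section{Asymptotic Convergence and Stability Analysis}\label{sec:analysis}

We first prove the convergence theorem, and then reuse its proof for the
modified stage cost.

\subsection{Recursive feasibility and convergence to the optimal steady states}

\begin{theorem}\label{thm:main}
Let Assumptions~\ref{ass:f}--\ref{ass:reg} hold, and let \eqref{eq:empc} be
feasible at $x_0$. Then, for every choice of minimisers, \eqref{eq:empc} is
feasible at all times, and the closed loop satisfies
\[
\|(x_t,u_t)\|_{\Z^s}\to0\quad\text{and}\quad\ell(u_t)\to\ell^s
\qquad\text{as }t\to\infty.
\]
\end{theorem}

\noindent\textbf{Proof}. Let $P_t$ consist of the steps applied before time
$t$, followed by the plan chosen at time $t$. It ends in $\X^s$, so we can
append a step from $\Z^s$. This step has $L=0$ and does not move the end point,
so it leaves $R$ unchanged. The last $N$ steps now form a plan from $x_{t+1}$.
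Hence \eqref{eq:empc} is feasible at time $t+1$, and replacing these steps by
the chosen minimiser gives $P_{t+1}$ without increasing $R$. By induction, and
because $L\geq0$,
\begin{equation}\label{eq:key}
\sum_{k=0}^{t}L(x_k,u_k)+\underline{\lambda}\ \leq\ R(P_t)\ \leq\ R(P_0)
\qquad\text{for all }t.
\end{equation}
Both sides of \eqref{eq:diss} therefore tend to zero along the closed loop. One
of them is continuous on the compact set $\Z$, and both are positive outside
$\Z^s$. So every limit point of $(x_t,u_t)$ lies in $\Z^s$. This gives the
first limit and, by continuity of $\ell$, the second. $\square$

\begin{remark}
The relation to the Lyapunov proof is the identity
$R(P_t)=\sum_{k<t}L(x_k,u_k)+V^0(x_t)$. It shows that monotonicity of $R(P_t)$
is equivalent to the usual descent inequality, so the two proofs rest on the
same comparison of plans. The saving comes from keeping the past. No step is
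discarded, so there is no difference of costs to compute, and one observation
gives both feasibility and monotonicity. The closed-loop sum is already part of
$R(P_t)$, so there are no descent inequalities to add up and no limit of
optimal values to take. Finally, no property of the function $V^0$ has to be
checked. The original proof asserts that $V^0$ is continuous, which can fail
even when $\lambda$ is smooth (Proposition~\ref{prop:unstable}).
\end{remark}

\begin{remark}
Optimality was used only to compare the new plan with the $N$ steps that it
replaces. As in suboptimal MPC \citep{scokaert1999}, any plan that is no worse
than these steps will do.
\end{remark}

\subsection{Asymptotic stability with the modified stage cost}

Fix $\varepsilon>0$, put $\ell_\varepsilon(x,u)=\ell(u)+\varepsilon x^\top x$,
and let $(x^s_\varepsilon,u^s_\varepsilon)$ minimise $\ell_\varepsilon$ over
the steady pairs in $\X\times\U$. The modified scheme of \citet{arastou2026}
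minimises $\sum_k\ell_\varepsilon(y_k,v_k)$ over the trajectories with $N$
steps from $x_t$ to $x^s_\varepsilon$. The corresponding dissipativity
condition is that, for some $\bar\lambda:\X\to\mathbb{R}$ and all
$(x,u)\in\Z$,
\begin{equation}\label{eq:moddiss}
\bar L(x,u):=\ell_\varepsilon(x,u)
-\ell_\varepsilon(x^s_\varepsilon,u^s_\varepsilon)
+\bar\lambda(x)-\bar\lambda(f(x,u))
\ \geq\ \bar\rho(\|x-x^s_\varepsilon\|).
\end{equation}
Since both end points are fixed, the scheme also minimises
$\sum_k\bar L(y_k,v_k)$. Denote this minimum, the optimal rotated cost, by
$\bar V^0(x_t)$. It is defined on the set of feasible states.

\begin{corollary}\label{cor:stab}
Let Assumptions~\ref{ass:f}--\ref{ass:steady} hold, and let \eqref{eq:moddiss}
hold with a continuous positive definite $\bar\rho$. Under the modified scheme,
$x_t\to x^s_\varepsilon$ from every feasible $x_0$. If, in addition,
$\bar V^0$ is continuous at $x^s_\varepsilon$, then $x^s_\varepsilon$ is an
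asymptotically stable equilibrium on the set of feasible states.
\end{corollary}

\noindent\textbf{Proof}. Form $P_t$ as before, with $\sum_k\bar L$ in place of
$R$ and with $(x^s_\varepsilon,u^s_\varepsilon)$, where $\bar L=0$, as the
appended step. The argument for \eqref{eq:key} gives feasibility at all times
and
\begin{equation}\label{eq:modkey}
\sum_{t=0}^{\infty}\bar\rho(\|x_t-x^s_\varepsilon\|)\leq\bar V^0(x_0).
\end{equation}
Given $\eta>0$, let $c>0$ be the minimum of $\bar\rho$ on
$[\eta,\eta+\operatorname{diam}\X]$. By \eqref{eq:modkey}, there are at most
$\bar V^0(x_0)/c$ times $t$ with $\|x_t-x^s_\varepsilon\|\geq\eta$. This proves
convergence. Since $\bar V^0(x^s_\varepsilon)=0$, continuity at
$x^s_\varepsilon$ makes this bound less than one for all feasible $x_0$ close
enough to $x^s_\varepsilon$. This proves stability. $\square$

\medskip
Continuity at $x^s_\varepsilon$ is not listed in Theorem~2 of
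\citet{arastou2026}, but it is a hypothesis of their Lemma~5, which the proof
of that theorem invokes. It is usually secured by a controllability assumption
\citep{angeli2012,mair2026}.

\section{Examples: the Regularity Conditions Cannot Be Omitted}
\label{sec:examples}

The proofs above do not depend on this section. Its purpose is to show that the
two original statements are false if they are read without the lower bound on
$\lambda$ and the continuity of $\bar V^0$, respectively.

\subsection{A storage function with no lower bound}

\begin{proposition}\label{prop:storage}
There is a system that satisfies Assumptions~\ref{ass:f}--\ref{ass:diss}, with
$\rho(r)=r^2$ and $f(\X\times\U)\subseteq\X$, for which \eqref{eq:empc} with
$N=2$ generates a closed loop that does not converge to $\Z^s$. The minimiser
is unique at every time along this closed loop.
\end{proposition}

\noindent\textbf{Proof}. Identify $\mathbb{R}^3$ with
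$\mathbb{C}\times\mathbb{R}$, and take
\[
\X=\{(w,h)\mid |w|\leq1,\ 0\leq h\leq1\},\qquad \U=[0,2],\qquad \ell(u)=u^2.
\]
For $x=(w,h)$, put $q=q(x)=h|w|+|\operatorname{Im}w|\in[0,2]$, and define
$f(x,u)=(w^+,h^+)$ by
\[
w^+=\Big(1-\frac{u}{1+h}\Big)^2e^{\mathrm{i}q}\,w,\qquad h^+=e^{-q}h.
\]
This map is continuous and takes values in $\X$. If $q=0$, the state is steady
under $u=0$. If $q>0$, then $w\neq0$ and $e^{\mathrm{i}q}\neq1$, so it is not.
Hence $\ell^s=0$, $\X^s=\{q=0\}$ and $\Z^s=\X^s\times\{0\}$.

\emph{Dissipativity.} Take $\arg w\in[0,2\pi)$ for $w\neq0$, set
$\arg0=2\pi$, and let
\[
\lambda(w,h)=\begin{cases}\ln h,&h>0,\\ -\arg w,&h=0.\end{cases}
\]
We claim that $\lambda(x)-\lambda(f(x,u))\geq q$. Equality holds if $h>0$ or
$x=(0,0)$. If $h=0$ and $w\neq0$, write $\theta=\arg w$. Then
$q\leq|\sin\theta|<2\pi-\theta$, so $\arg w^+$ is either $\theta+q$ or $2\pi$,
and the claim follows in both cases.

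The points $(0,h)$ and $(\operatorname{Re}w,0)$ lie in $\X^s$, at squared
distances $|w|^2$ and $h^2+|\operatorname{Im}w|^2$ from $x$. The first is at
most $q$ if $|w|\leq h$, and the second is at most $q$ if $h\leq|w|$. Therefore
$L(x,u)\geq q+u^2\geq\|(x,u)\|_{\Z^s}^2$.

\emph{Closed loop.} Suppose that $|w|=1$ and $h>0$. The last coordinate stays
positive, so a plan must bring $w$ to zero. This happens exactly when
$v_0=1+h$ or $v_1=1+h^+$. Here $h^+<h$, and $h^+$ does not depend on $v_0$.
The unique minimiser is thus $(v_0,v_1)=(0,1+h^+)$: the controller always
postpones the costly input. From $x_0=(1,1)$ we obtain $u_t=0$ and
$x_t=(e^{\mathrm{i}\theta_t},e^{-\theta_t})$, where
\[
\theta_0=0,\qquad
\theta_{t+1}-\theta_t=q(x_t)=e^{-\theta_t}+|\sin\theta_t|.
\]
The term $e^{-\theta_t}$ rules out a finite limit, so $\theta_t\to\infty$.
Suppose that $x_t$ converges to $\X^s$. Then $q(x_t)\to0$, so the increments of
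$\theta_t$ tend to zero, and so does $\sin\theta_t$. But a sequence that tends
to infinity with vanishing increments passes within $o(1)$ of $\pi/2+j\pi$ as
$j\to\infty$. This gives $\limsup_t|\sin\theta_t|=1$, a contradiction.
$\square$

\subsection{Convergence without stability}

Terminal equality constraints are known to cause discontinuities in MPC
\citep{meadows1995}. The next example is of this kind.

\begin{proposition}\label{prop:unstable}
There is a scalar system that satisfies Assumptions~\ref{ass:f}--\ref{ass:reg}
and, for every $\varepsilon>0$, condition \eqref{eq:moddiss}, with quadratic
storage functions and margins and a unique optimal steady pair $(0,0)$, such
that the following holds for $N=2$. Both $V^0$ and $\bar V^0$ are discontinuous
at $0$, and the origin is unstable under both schemes.
\end{proposition}

\noindent\textbf{Proof}. Take $\X=[0,1]$, $\U=[0,2]$, $\ell(u)=u^2$ and
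\[
f(x,u)=\min\{1,\ (1-x)(x/2+u)\}.
\]
The only optimal steady pair, for $\ell$ and for $\ell_\varepsilon$, is
$(0,0)$. Since $f(x,u)^2\leq x^2/2+2u^2$, the choice
$\lambda(x)=\bar\lambda(x)=x^2/4$ gives $\bar L\geq L\geq(x^2+u^2)/8$.

Now $f(x,u)=0$ exactly when $x=1$ or $(x,u)=(0,0)$. For $0<x_0\leq1/2$, every
two-step trajectory from $x_0$ to $0$ therefore passes through $1$, and
$v_0=2$ gives such a trajectory. Hence $x_1=1$ under either scheme, however
small $x_0$ is. The step taken from $1$ contributes at least $1/8$ to both
$V^0(x_0)$ and $\bar V^0(x_0)$, whereas $V^0(0)=\bar V^0(0)=0$. $\square$

\section{Conclusion}\label{sec:conclusion}

EMPC with the optimal steady states as its terminal set can be viewed as
lengthening and improving one trajectory. Under strict dissipativity and
Assumption~\ref{ass:reg}, the initial rotated cost of this trajectory limits
the total dissipation of the closed loop, and the convergence theorem of
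\citet{arastou2026} follows at once. With a continuous margin, the same bound
gives asymptotic stability for the modified stage cost when the optimal rotated
cost is continuous at the equilibrium. The examples show that this continuity
and the lower bound on the storage function cannot be left out.

\end{document}
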